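# When SURE-tuned Bridge Regression Matches the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loría and Bhadra (2022) fit Bayesian $\ell_\alpha$ regression, or Bridge regression, by averaging over $J$ prior draws of latent scales. They choose the global scale $\nu$ by minimizing Stein's unbiased risk estimate (SURE). Their theory shows that SURE is unbiased at a fixed $\nu$ in the limit $J\to\infty$. We prove a guarantee for the tuned procedure at every finite $J$: its root risk exceeds that of the best $\nu$ by at most $C\sigma\sqrt{\log(2J)}$. The constant is absolute, and there is no condition on $\alpha\in(0,2)$, the dimensions, the design, the signal or the draws. For an arbitrary known error covariance, $\log(2J)$ becomes $\log(2nJ)$. The order in $J$ is optimal, and the guarantee can be lost in the limit. For every $\alpha<1$, there is a design with $p<n$ on which the exact posterior mean has oracle risk at most $2\sigma^2$ but SURE-tuned risk at least $cn\sigma^2$. The threshold for this failure is $\alpha=1$.

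## 1 Introduction

Given a response $y\in\mathbb R^n$ and a design $X\in\mathbb R^{n\times p}$, Bridge regression is built on the objective
$$\frac1{2\sigma^2}\|y-X\beta\|^2+\lambda\sum_{i=1}^p|\beta_i|^\alpha,\tag{1}$$
with $\lambda>0$ and $\alpha\in(0,2)$. The penalty is convex when $\alpha\ge1$. The non-convex range $\alpha<1$ is attractive because it shrinks large coefficients less. The Bayesian version treats (1) as a negative log posterior (Polson et al., 2014).

Loría and Bhadra (2022) compute the posterior mean from $J$ independent prior draws of the latent scales of West (1987), and tune it by SURE (Stein, 1981). Two results support the method. Their Theorem 6 gives SURE for the exact posterior mean at a fixed tuning parameter. Their Theorem 4 shows that the Monte Carlo moments are asymptotically unbiased, with variance bounds proportional to $J^{-1}\exp(\|y\|^2/\sigma^2)$. Neither bounds the risk of the fit that is finally reported, since minimizing SURE destroys its unbiasedness (Tibshirani and Rosset, 2019). The closest earlier guarantees for SURE tuning fall into three groups.

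1. *Linear estimators.* Kneip (1994) treats ordered families, such as a ridge path. For a union of $J$ such families, his remainder is of order $\sigma\sqrt{R^*}\log^2J+\sigma^2\log^4J$, where $R^*$ is the oracle risk. Bellec and Yang (2019) obtain $\sigma^2\log(2J)$ with a different procedure, $Q$-aggregation. Cauchois et al. (2021) treat SURE over finite families of linear smoothers.

2. *Smooth nonlinear estimators.* Bellec and Zhang (2021) treat finitely many Lipschitz estimators. Barnhard (2026) treats parametrized classes under smoothness conditions.

3. *Coordinatewise Bayes rules.* Xie et al. (2012) and Ghosh et al. (2025) study SURE-trained priors in normal means models.

The Bridge fit is nonlinear and couples all coordinates, and its Lipschitz constant need not be bounded uniformly over designs. It therefore falls outside these results. This paper contributes the following.

1. An oracle inequality for the Monte Carlo procedure at every $J$, uniform over $\nu>0$ and valid under heteroskedastic or correlated errors (Theorem 1).
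2. A matching lower bound in $J$, and a proof that tuning the exact posterior mean can fail by a factor of order $n$ for every $\alpha<1$ (Theorem 2).
3. A complementary bound for $\alpha\ge1$, which locates the threshold (Theorem 3).

Section 2 sets up the procedure, Section 3 states the results, and Section 4 lists open questions. All proofs are in Appendix A.

## 2 A Finite Mixture Framework for Bridge Regression

Let $y=\theta+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\Sigma)$. The matrix $\Sigma$ is known and positive definite, and $\sigma^2=\|\Sigma\|_{\rm op}$. The mean $\theta\in\mathbb R^n$ is fixed and need not lie in the column space of $X$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

The Bridge prior is proportional to $\exp(-\lambda\sum_i|\beta_i|^\alpha)$. With $\lambda=(2\nu)^{-\alpha/2}$, it is the marginal law of $\beta_i\mid T_i\sim\mathcal N(0,\nu/T_i)$, where the $T_i$ are independent polynomially tilted positive stable variables (Loría and Bhadra, 2022, Lemma 3). Given draws $\mathbf T_1,\dots,\mathbf T_J\in(0,\infty)^p$, put
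$$A_j=X\operatorname{diag}(\mathbf T_j)^{-1}X^T,\qquad S_{j,\nu}=\nu A_j(\nu A_j+\Sigma)^{-1}.$$
Let the weights $w_{j,\nu}$ sum to one and be proportional to the $\mathcal N(0,\nu A_j+\Sigma)$ density at $y$. The procedure computes
$$\tilde y_\nu=\sum_jw_{j,\nu}S_{j,\nu}y,\qquad V_\nu=\sum_jw_{j,\nu}\left\{S_{j,\nu}\Sigma+(S_{j,\nu}y-\tilde y_\nu)(S_{j,\nu}y-\tilde y_\nu)^T\right\},$$
$$\mathrm{SURE}(\nu)=\|y-\tilde y_\nu\|^2+2\operatorname{tr}V_\nu .$$
The conditional variance $S_{j,\nu}\Sigma$ follows from Theorem 3 of Loría and Bhadra; their Corollary 1 prints it with an extra factor $\nu$.

We write $J=\infty$ when $\tilde y_\nu$ and $V_\nu$ are the exact posterior mean and covariance of $X\beta$. For finite $J$ the draws are held fixed, and expectations are over $\varepsilon$.

Let $I\subseteq(0,\infty)$ be any nonempty set of candidate values. Let $\hat\nu\in I$ be any measurable choice with $\mathrm{SURE}(\hat\nu)\le\inf_{I}\mathrm{SURE}+\sigma^2$. This includes exact minimizers whenever they exist. Define
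$$u_\nu=\tilde y_\nu-\theta,\qquad R(\nu)=\mathbb E\|u_\nu\|^2,\qquad R^*=\inf_{\nu\in I}R(\nu),\qquad \hat R=\mathbb E\|u_{\hat\nu}\|^2 .$$
With $Z_\nu=\varepsilon^Tu_\nu-\operatorname{tr}V_\nu$, expanding the square gives
$$\mathrm{SURE}(\nu)=\|\varepsilon\|^2+\|u_\nu\|^2-2Z_\nu.\tag{2}$$

**Lemma 1.** *For every $J\le\infty$ and $\nu>0$, $\mathbb E\,\mathrm{SURE}(\nu)=R(\nu)+\operatorname{tr}\Sigma$. Suppose further that, for some $\ell\ge\log2$ and all $\delta\in(0,1]$,*
$$\mathbb E\sup_{\nu>0}\left(Z_\nu-\delta\|u_\nu\|^2\right)_+\le C\sigma^2\ell/\delta.\tag{3}$$
*Then*
$$\sqrt{\hat R}\le\sqrt{R^*}+C\sigma\sqrt\ell,\tag{4}$$
$$\hat R+\operatorname{tr}\Sigma-\mathbb E\,\mathrm{SURE}(\hat\nu)\le C\left(\sigma\sqrt{R^*\ell}+\sigma^2\ell\right),\tag{5}$$
$$\mathbb E\left|\mathrm{SURE}(\nu)-\|\varepsilon\|^2-\|u_\nu\|^2\right|\le C\left(\sigma\sqrt{R(\nu)\ell}+\sigma^2\ell\right)\quad\text{for every }\nu>0.\tag{6}$$

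Appendix A.1 contains the proof. The first statement holds because $\tilde y_\nu$ is itself a posterior mean under a finite Gaussian mixture prior. Inequality (4) is the oracle inequality, and (5) bounds the excess optimism of the minimized SURE. Inequality (6) says that SURE tracks the loss up to the term $\|\varepsilon\|^2$, which does not depend on $\nu$.

## 3 Oracle Inequalities for SURE-tuned Bridge Regression

We start with a single draw, for which $\nu\mapsto\tilde y_\nu$ is a ridge path. Put $N=1$ if $\Sigma=\sigma^2I_n$, and $N=n^2$ otherwise.

**Lemma 2.** *Let $J=1$. For $\delta\in(0,1]$ and $x\ge1$,*
$$\mathbb P\left\{\sup_{\nu>0}\left(Z_\nu-\delta\|u_\nu\|^2\right)>C\sigma^2x/\delta\right\}\le CNe^{-x}.$$

The proof, in Appendix A.2, adapts the chaining used for ordered smoothers by Kneip (1994) and Bellec and Yang (2019). It leads to our main result.

**Theorem 1.** *For every $\alpha\in(0,2)$, every $X$ and $\theta$, every $J<\infty$ and every value of the draws, inequalities (4)–(6) hold with*
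$$\ell=\log(2J)\ \text{ if }\Sigma=\sigma^2I_n,\qquad \ell=\log(2nJ)\ \text{ for general }\Sigma.$$

See Appendix A.3 for the proof. The weights can change abruptly with $y$ and $\nu$, but we never need to control them. Their contribution to the degrees of freedom is the between-draw variance, which enters (3) with a favorable sign. Related decompositions of SURE for mixtures appear in George (1986) and Leung and Barron (2006).

In particular, $\hat R\le(1+o(1))R^*$ whenever $R^*/(\sigma^2\ell)\to\infty$. No factor $\exp(\|y\|^2/\sigma^2)$ appears, and the importance weights may be arbitrarily degenerate. The benchmark is the best $\nu$ for the same draws. The theorem does not assert that $\tilde y_\nu$ is close to the exact posterior mean.

### 3.1 Lower Bounds

One might expect the dependence on $J$ to be an artifact, since more draws give a better approximation to the posterior. To show that it is not, we construct a finite prior for which SURE is far below its mean with constant probability.

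For a finite set $U\subset\mathbb R^d$ and $\xi\in\mathbb R^d$, let $\pi_u\propto\exp(-\|\xi-u\|^2/2)$ be a probability distribution on $U$. Define
$$m=\sum_u\pi_uu,\qquad v=\sum_u\pi_u\|u-m\|^2,\qquad\Delta_U(\xi)=\|m\|^2-2\xi^Tm+2v .$$
Thus $\Delta_U(\xi)$ is $\mathrm{SURE}-\|\xi\|^2$ for the uniform prior on $U$. Write $[q]=\{1,\dots,q\}$, and let $e_{bj}$, for $b\in[s]$ and $j\in[q]$, be the standard basis of $\mathbb R^{qs}$.

**Lemma 3.** *There are absolute constants $q\ge2$, $s_0$ and $c_0>0$ with the following property. For every $s\ge s_0$ there are integers $h_0,\dots,h_s$ and a number $a>0$ such that the set*
$$U=\Big\{a\sum_be_{b,k_b}:\ k\in[q]^s,\ \sum_bh_bk_b=h_0\Big\}$$
*has at least $q^{s/16}$ elements, and $\mathbb P\{\Delta_U(\xi)<-6s\}>c_0$ for $\xi\sim\mathcal N(0,I_{qs})$.*

Appendix A.4 gives the proof. The idea comes from the low temperature phase of the random energy model (Derrida, 1981), in which one state carries almost all the mass with constant probability. A concave penalty can reproduce this prior with only $O(s)$ columns.

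**Theorem 2.** *Let $\Sigma=\sigma^2I_n$ and $I=(0,\infty)$. The following statements hold for every choice of $\hat\nu$ allowed in Section 2.*

1. *Let $\alpha\in(0,1)$, and let $n$ exceed an absolute constant. There are a design $X$ of full column rank $p<n$ and a mean $\theta=X\beta^*$, where $\beta^*$ has one nonzero entry, such that for $J=\infty$*
$$R^*\le2\sigma^2\qquad\text{and}\qquad\hat R\ge cn\sigma^2 .$$
*For almost every sequence of draws, the same bounds hold for all sufficiently large $J$.*

2. *Let $\alpha\in(0,2)$. For arbitrarily large $J$ there are $X$, $\theta$ and a nonempty open set of draws on which*
$$R^*\le2\sigma^2\qquad\text{and}\qquad\hat R\ge c\sigma^2\log J .$$

The proof is in Appendix A.5. By the second part, $\log(2J)$ in Theorem 1 cannot be replaced by anything of smaller order. In the first part, least squares has risk $p\sigma^2$. Up to a constant factor, SURE tuning thus forfeits the whole benefit of the prior.

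Risk estimates for non-convex methods are known to break down when the estimator is discontinuous (Mikkelsen and Hansen, 2018), and approximate cross validation breaks down under replica symmetry breaking (Obuchi and Sakata, 2019). In Theorem 2 the estimator is smooth, and SURE is exactly unbiased at every $\nu$.

### 3.2 The Threshold at $\alpha=1$

Log-concavity rules out the behavior in Lemma 3.

**Lemma 4.** *Let $\Sigma=\sigma^2I_n$. Let $\tilde y$ and $V$ be the posterior mean and covariance of the mean vector under any log-concave prior density on $\mathbb R^n$, and define $u$, $Z$ and $R$ as above. Then $\mathbb E\|V\|_F^2\le13\sigma^2R$. Moreover, for $\delta\in(0,1]$ and $x\ge1$,*
$$\mathbb P\left\{Z-\delta\|u\|^2>38\sigma^2x/\delta\right\}\le3e^{-x}.\tag{7}$$
*Inequality (7) also holds for $\tilde y=Py$ and $V=\sigma^2P$, where $P$ is an orthogonal projection.*

The proof, in Appendix A.6, uses a device of Guan (2024) for third moments. Ghosh et al. (2025) use a related one-dimensional interpolation between posterior means and variances.

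**Theorem 3.** *Let $\alpha\in[1,2)$, $J=\infty$ and $\Sigma=\sigma^2I_n$. For every $X$ and $\theta$, inequalities (4)–(6) hold with $\ell=\log(2p)+\log\log(e+\|\theta\|/\sigma)$.*

Appendix A.7 contains the proof.

## 4 Conclusion

SURE-tuned Bridge regression with $J$ draws matches its oracle up to a remainder governed by $\log J$, and this order is optimal. For $\alpha<1$, the guarantee depends on the Monte Carlo sample being finite, since the exact posterior mean can be tuned very badly by the same criterion.

Several questions remain. The designs in Theorem 2 have entries of very different magnitudes and a very large mean, and we do not know whether the failure occurs for typical random designs. We have not shown that either term of $\ell$ in Theorem 3 is necessary. Unknown $\Sigma$ and non-Gaussian errors are not covered.

## Appendix A: Proofs

Dividing $y$, $\theta$ and $X$ by $\sigma$, we take $\sigma=1$ throughout. We use Gaussian concentration, the Gaussian Poincaré inequality and Sudakov's minoration, as given in Boucheron et al. (2013). We also use their Example 2.12: for standard normal $\xi$ and any square matrix $Q$,
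$$\mathbb P\left\{|\xi^TQ\xi-\operatorname{tr}Q|>2\|Q\|_F\sqrt z+2\|Q\|_{\rm op}z\right\}\le2e^{-z}.\tag{8}$$

### A.1 Proof of Lemma 1

For finite $J$, $\tilde y_\nu$ and $V_\nu$ are the posterior mean and covariance under the prior $J^{-1}\sum_j\mathcal N(0,\nu A_j)$. For $J=\infty$, the average is replaced by an integral. In both cases, differentiating Bayes' formula gives $\partial\tilde y_\nu/\partial y^T=V_\nu\Sigma^{-1}$.

Each $S_{j,\nu}$ has operator norm at most $\|\Sigma^{-1}\|_{\rm op}^{1/2}$, so
$$\|\tilde y_\nu\|\le\|\Sigma^{-1}\|_{\rm op}^{1/2}\|y\|,\tag{9}$$
and $\operatorname{tr}V_\nu$ grows at most quadratically in $y$, uniformly in $\nu$. All expectations below are therefore finite. Gaussian integration by parts gives $\mathbb EZ_\nu=0$, and (2) gives unbiasedness.

Enlarging $\ell$ by a constant factor, assume that $\ell\ge1$ and that the right side of (3) is $\ell/\delta$. Then $\mathbb EZ_{\hat\nu}\le\delta\hat R+\ell/\delta$. Also $\mathbb E\,\mathrm{SURE}(\hat\nu)\le R^*+\operatorname{tr}\Sigma+1$. By (2),
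$$(1-2\delta)\hat R\le R^*+1+2\ell/\delta .$$
Take $\delta=\min\{1/4,\sqrt{\ell/R^*}\}$. Since $(1-2\delta)^{-1}\le1+4\delta\le2$, we obtain $\hat R\le R^*+8\sqrt{R^*\ell}+18\ell$, which implies (4).

The left side of (5) equals $2\mathbb EZ_{\hat\nu}$, so the same $\delta$ proves (5). The left side of (6) equals $4\mathbb E(Z_\nu)_+\le4\delta R(\nu)+4\ell/\delta$, and we minimize over $\delta\in(0,1]$. ∎

### A.2 Proof of Lemma 2

*Step 1: chaining.* Call a subset $\Gamma$ of a Euclidean space *ordered* if
$$\|\gamma-\gamma'\|^2\le\left|\|\gamma\|^2-\|\gamma'\|^2\right|\quad\text{for all }\gamma,\gamma'\in\Gamma .$$
A curve is ordered if its coordinates keep their signs and their absolute values are all nondecreasing, or all nonincreasing.

Let $\Gamma$ be ordered, and let $Y$ be a random continuous function with $Y(0)=0$. Suppose that for $\gamma,\gamma'\in\Gamma\cup\{0\}$, $d=\|\gamma-\gamma'\|$ and $z\ge1$,
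$$\mathbb P\left\{|Y(\gamma)-Y(\gamma')|>4d\sqrt z+4z\min(1,d)\right\}\le2e^{-z}.\tag{10}$$
We claim that, with probability at least $1-Ce^{-x}$,
$$|Y(\gamma)|\le\delta\|\gamma\|^2+Cx/\delta\quad\text{for all }\gamma\in\Gamma.\tag{11}$$

For integers $m\ge0$, let $\Gamma_m=\{\gamma\in\Gamma:m\le\delta^2\|\gamma\|^2<m+1\}$ and $z_m=x+2\log(m+1)$. Cutting $[m,m+1)$ into $4^k$ equal intervals partitions $\Gamma_m$ into classes of diameter at most $2^{-k}/\delta$. Choose a point in each nonempty class.

Apply (10) with $z=z_m$ to the point of level zero and the origin. For $k\ge1$, apply it with $z=z_m+2k$ to each point of level $k$ and the point of its parent class. These bounds fail with total probability at most $Ce^{-z_m}$. When they all hold, summing over $k$ and using continuity gives, on $\Gamma_m$,
$$\delta|Y(\gamma)|\le4\sqrt{(m+1)z_m}+4z_m+\sum_{k\ge1}16\cdot2^{-k}(z_m+2k)\le\frac{m+1}2+92z_m .$$
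Subtracting $\delta^2\|\gamma\|^2\ge m$ leaves at most $Cx$. Since $\sum_me^{-z_m}\le2e^{-x}$, this proves (11).

*Step 2: the ridge path.* Rotate coordinates so that $\Sigma^{-1/2}A_1\Sigma^{-1/2}=\operatorname{diag}(a_i)$. Write $\varepsilon=\Sigma^{1/2}\xi$ and
$$H=\operatorname{diag}\Big(\frac{\nu a_i}{1+\nu a_i}\Big),\qquad M=\Sigma^{1/2}H,\qquad b=-\Sigma^{1/2}(I_n-H)\Sigma^{-1/2}\theta .$$
Then $u_\nu=M\xi+b$, $\|M\|_{\rm op}\le1$ and $R(\nu)=\|M\|_F^2+\|b\|^2$. Moreover,
$$Z_\nu=\left\{\xi^T\Sigma^{1/2}M\xi-\operatorname{tr}(\Sigma^{1/2}M)\right\}+\xi^T\Sigma^{1/2}b,$$
$$\|u_\nu\|^2-R(\nu)=\left\{\xi^TM^TM\xi-\operatorname{tr}(M^TM)\right\}+2\xi^TM^Tb .$$
The curve $\nu\mapsto M$ is ordered in the Frobenius norm. By (8), both terms in braces satisfy (10) as functions of $M$. The linear process $\gamma\mapsto\xi^T\gamma$ also satisfies (10).

Next, we cover $(0,\infty)$ by at most $13N$ intervals. On each interval, both $\Sigma^{1/2}b$ and $M^Tb$ will be sums of two ordered curves of norm at most $\|b\|$.

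If $\Sigma=I_n$, one interval suffices, because $b=-(I_n-H)\theta$ and $M^Tb=(I_n-H)^2\theta-(I_n-H)\theta$.

In general, the $2n$ coordinates of these two vectors are rational functions of $\nu$ of degree at most $2n$, with no positive poles. Cut $(0,\infty)$ at the zeros and critical points of the nonconstant ones. There are at most $12n^2$ cuts. On each resulting interval, separate the coordinates with nondecreasing absolute value from the others.

Apply (11) to all these curves, using $\delta$ for the terms of $Z_\nu$ and $1/8$ for the terms of $\|u_\nu\|^2-R(\nu)$. With probability at least $1-CNe^{-x}$, for all $\nu$,
$$Z_\nu\le2\delta R(\nu)+Cx/\delta,\qquad\|u_\nu\|^2\ge R(\nu)/2-Cx .$$
Hence $Z_\nu\le4\delta\|u_\nu\|^2+Cx/\delta$. Replacing $\delta$ by $\delta/4$ finishes the proof. ∎

### A.3 Proof of Theorem 1

Let $u_{j,\nu}=S_{j,\nu}y-\theta$ and $Z_{j,\nu}=\varepsilon^Tu_{j,\nu}-\operatorname{tr}(S_{j,\nu}\Sigma)$. The between-draw variance is
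$$B_\nu=\sum_jw_{j,\nu}\|u_{j,\nu}-u_\nu\|^2=\sum_jw_{j,\nu}\|u_{j,\nu}\|^2-\|u_\nu\|^2 .$$
By the definition of $V_\nu$, we have $Z_\nu=\sum_jw_{j,\nu}Z_{j,\nu}-B_\nu$. For $\delta\le1$ it follows that
$$Z_\nu-\delta\|u_\nu\|^2=\sum_jw_{j,\nu}\left(Z_{j,\nu}-\delta\|u_{j,\nu}\|^2\right)-(1-\delta)B_\nu\le\max_j\left(Z_{j,\nu}-\delta\|u_{j,\nu}\|^2\right).$$
By Lemma 2 and a union bound, the supremum of the right side over $\nu$ exceeds $Cx/\delta$ with probability at most $CJNe^{-x}$. Integrating this tail gives (3) with $\ell=\log(2JN)$. Lemma 1 completes the proof. ∎

### A.4 Proof of Lemma 3

*Step 1: a code.* We use a Gilbert–Varshamov counting argument. Let $q$ be the eighth power of an integer at least $4$, and put $Q=q^{7s/8}$. Draw $h_1,\dots,h_s$ independently and uniformly from $[Q]$.

Consider nonzero vectors $d\in\{1-q,\dots,q-1\}^s$ with at most $3s/4$ nonzero entries. There are at most $2^s(2q)^{3s/4}<Q$ of them, and each satisfies $\sum_bh_bd_b=0$ with probability at most $1/Q$. Fix $h_1,\dots,h_s$ for which none does.

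The sum $\sum_bh_bk_b$ takes at most $sqQ$ values on $[q]^s$. Some value $h_0$ is therefore taken at least $q^{s/8}/(sq)$ times, which is at least $q^{s/16}$ for large $s$. Any two words with this sum agree in fewer than $s/4$ places.

Let $\mu$ be the expected maximum of $\sum_b\xi_{b,k_b}$ over these words. Sudakov's minoration gives $\mu\ge cs\sqrt{\log q}$. Fix $q$ so large that $\mu\ge4s$. Set
$$a=\frac{3\mu}{2s},\qquad D=a^2s\ge36s,\qquad G=\max_{u\in U}\xi^Tu .$$
Then $\|u\|^2=D$ and $0\le u^Tu'\le D/4$ for distinct $u,u'\in U$. Also $\mathbb EG=2D/3$ and $\operatorname{Var}G\le D$.

*Step 2: one point has constant weight.* Let $u_*$ be the almost surely unique maximizer of $\xi^Tu$, and let $\pi_*$ be its weight. Since $v$ is the divergence of $m$, Gaussian integration by parts gives $\mathbb Ev=\mathbb E\xi^Tm\le2D/3$. On the other hand,
$$v=\frac12\sum_{u,u'}\pi_u\pi_{u'}\|u-u'\|^2\ge\frac{3D}4(1-\pi_*).$$
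Hence $\mathbb E\pi_*\ge1/9$, and so $\mathbb P(\pi_*\ge1/18)\ge1/18$. By Chebyshev's inequality, for large $s$ the event
$$E=\{\pi_*\ge1/18,\ 5D/8\le G\le D\}$$
has probability at least $1/20$.

*Step 3: raising that weight.* For $t>0$, consider the map $\xi\mapsto\xi+tu_*/D$. It raises $\xi^Tu_*$ by $t$ and every other $\xi^Tu$ by at most $t/4$. It thus preserves $u_*$, so it is an injective piecewise translation. On $E$ it multiplies the Gaussian density by at least $e^{-t-t^2/2}$.

The image $E'$ of $E$ therefore has probability at least $e^{-t-t^2/2}/20$. On $E'$ we have $G\ge5D/8$ and $1-\pi_*\le\eta:=17e^{-3t/4}$. Consequently,
$$v\le\sum_u\pi_u\|u-u_*\|^2\le2\eta D,\qquad G-\xi^Tm=\sum_{u\ne u_*}\pi_u\log\frac{\pi_*}{\pi_u}\le\eta s\log q+1 .$$
The last step uses $\sum_{u\ne u_*}\pi_u\log(1/\pi_u)\le(1-\pi_*)\log\{|U|/(1-\pi_*)\}$.

Fix $t$ so that $2\eta(1+\log q)\le1/16$. Since $\|m\|^2+v=D$, on $E'$ we get
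$$\Delta_U=D+v-2\xi^Tm\le-3D/16+2<-6s .$$
The lemma follows with $c_0=e^{-t-t^2/2}/40$. ∎

### A.5 Proof of Theorem 2

Take $q$, $c_0$, $h_b$, $a$ and $U$ from Lemma 3. In both parts we have $s\le n\le Cs$, and we find $\nu_0,\nu_1$ such that
$$R(\nu_0)<2,\qquad\mathbb P\left\{\mathrm{SURE}(\nu_1)-\|\varepsilon\|^2<-3s\right\}>c_0.\tag{12}$$
This suffices. Since $\operatorname{tr}V_{\hat\nu}\ge0$, on the event in (12) we have
$$-2\|\varepsilon\|\,\|u_{\hat\nu}\|\le\mathrm{SURE}(\hat\nu)-\|\varepsilon\|^2\le-2s .$$
For large $n$, $\mathbb P(\|\varepsilon\|^2>2n)\le c_0/2$. Hence $\hat R\ge c_0s^2/(4n)\ge cs$.

We will repeatedly use a consequence of Fatou's lemma. If $Y_k\to Y$ almost surely and $\mathbb P(Y<t)>c_0$, then $\mathbb P(Y_k<t)>c_0$ for large $k$.

**Part 1.** Let $s=\lfloor(n-1)/(q+1)\rfloor$ and $p=qs+1$. Rows on which $X$ and $\theta$ vanish do not affect (12), so we construct only $s+qs+1$ rows. Split $\varepsilon=(\varepsilon',\varepsilon'')\in\mathbb R^s\times\mathbb R^{qs+1}$.

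*Step 1: the design.* For $K>0$ define
$$r_{bj}=\big(ae_{bj},\,K(h_bj-h_0/s)\big)\in\mathbb R^{qs+1},\qquad r_k=\sum_br_{b,k_b},\qquad U_K=\{r_k:k\in[q]^s\}.$$
The last coordinate of $r_k$ is zero if $\sum_bh_bk_b=h_0$, and has absolute value at least $K$ otherwise. As $K\to\infty$, words of the second kind get weight $e^{-K^2/2+O(K)}$ or less. Thus $\Delta_{U_K}(\varepsilon'')$ converges to $\Delta_U$ evaluated at the first $qs$ coordinates of $\varepsilon''$. Fix $K$ with
$$\mathbb P\{\Delta_{U_K}(\varepsilon'')<-6s\}>c_0.\tag{13}$$

We now let a parameter $L$ tend to infinity. In Steps 2–4, constants may depend on everything fixed so far. Put
$$\zeta=\frac{1-\alpha}{12},\qquad\lambda_1=L^{\alpha+4\zeta},\qquad\lambda_0=L^{\alpha+8\zeta}=L^{1-4\zeta},\qquad\eta=\frac1{\lambda_1},\qquad\kappa=(s-\eta)^{-1/\alpha}.$$
Let $\nu_0,\nu_1$ correspond to $\lambda_0,\lambda_1$.

The design has $qs$ columns $(Le_b,r_{bj})$, where $e_b$ is the $b$th basis vector of $\mathbb R^s$, with coefficients $\beta_{bj}$. It has one further column $(\kappa L\mathbf 1_s,0)$, with coefficient $\tau/\kappa$. These columns are linearly independent. Take $\theta=(L\mathbf 1_s,0)$, a multiple of the last column.

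In these coordinates $X\beta-\theta=(z,r)$, and the penalty is $\lambda\Phi$, where
$$z_b=L\Big(\tau+\sum_j\beta_{bj}-1\Big),\qquad r=\sum_{b,j}\beta_{bj}r_{bj},\qquad\Phi=(s-\eta)|\tau|^\alpha+\sum_{b,j}|\beta_{bj}|^\alpha .$$
The posterior density is proportional to
$$F=\exp\left\{-\lambda(\Phi-s+\eta)-\tfrac12\|\varepsilon'-z\|^2-\tfrac12\|\varepsilon''-r\|^2\right\}.$$
The estimates in Steps 2 and 3 are uniform over $\lambda\in\{\lambda_0,\lambda_1\}$ and $\|\varepsilon\|\le\log L$.

*Step 2: localization.* Let $x_*$ be an entry of largest absolute value in a nonzero vector $x$. Concavity gives
$$\Big|\sum_ix_i\Big|^\alpha\le|x_*|^\alpha+\alpha|x_*|^{\alpha-1}\sum_{i\ne*}|x_i|\le\sum_i|x_i|^\alpha-(1-\alpha)\sum_{i\ne*}|x_i|^\alpha .$$
Apply this to each block $(\tau,\beta_{b1},\dots,\beta_{bq})$, whose sum is $1+z_b/L$. Call the entries of a block other than the largest *minor*. Let $\Psi$ be the sum, over all blocks, of the $\alpha$th powers of the absolute values of the minor entries.

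We have $|1+t|^\alpha\ge1-|t|$, and $\Phi\ge(1-\eta/s)\sum_b(|\tau|^\alpha+\sum_j|\beta_{bj}|^\alpha)$. Hence
$$\Phi\ge s-\eta-\|z\|_1/L+(1-\alpha)\Psi/2 .$$
Since $\lambda\le L$, it follows that
$$F\le C\exp\left(\|\varepsilon\|^2/2-c\lambda\Psi-\|z\|^2/8\right).$$
Also $\|(\tau,(\beta_{bj}))\|^\alpha\le C(1+\Psi+\|z\|^2)$. Let $\mathcal G=\{\|z\|\le L^\zeta,\ \lambda\Psi\le L^\zeta\}$. Using half of the negative exponent for integrability and half for smallness off $\mathcal G$, we obtain for large $L$
$$\int_{\mathcal G^c}(1+\|z\|^2+\|r\|^2)F\le\exp(-cL^\zeta).\tag{14}$$

*Step 3: the cells of $\mathcal G$.* On $\mathcal G$, each minor entry has absolute value at most $L^{-1-3\zeta}$. The largest entry of each block is $1+O(L^{\zeta-1})$, so $\lambda$ times its $\alpha$th power is $\lambda+o(1)$. Since $\tau$ belongs to every block, it is the largest entry in all blocks or in none. Thus $\mathcal G$ splits into cells $\mathcal G_k$, $k\in[q]^s$, in which the largest entries are the $\beta_{b,k_b}$, and one cell $\mathcal G_0$, in which $\tau$ is largest.

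On $\mathcal G_k$, use $z$ and the $p-s$ minor variables as coordinates. The Jacobian is $L^{-s}$, and the cell is a product set. We have $r=r_k+O(L^{\zeta-1})$ and
$$F=(1+o(1))\exp\left\{-\lambda\eta-\lambda\Psi-\tfrac12\|\varepsilon'-z\|^2-\tfrac12\|\varepsilon''-r_k\|^2\right\}.$$
The mass of this cell is therefore
$$M_k=(c_1+o(1))\,e^{-\lambda\eta}L^{-s}\lambda^{-(p-s)/\alpha}\exp\left(-\tfrac12\|\varepsilon''-r_k\|^2\right),$$
where $c_1>0$ does not depend on $k$.

On $\mathcal G_0$, use $\omega=L(\tau-1)$ and the $\beta_{bj}$ as coordinates. The cell contains $\{|\omega|\le L^\zeta/(2\sqrt s),\ \lambda\Psi\le L^\zeta\}$. On the cell, $z=\omega\mathbf 1_s+O(L^{-3\zeta})$, $r=O(L^{-1})$ and
$$F=(1+o(1))\exp\left\{-\lambda\Psi-\tfrac12\|\varepsilon'-\omega\mathbf 1_s\|^2-\tfrac12\|\varepsilon''\|^2\right\}.$$
Its mass is $M_0=L^{-1}\lambda^{-(p-1)/\alpha}e^{O(1+\|\varepsilon\|^2)}$. The bound (14) is negligible compared with $M_0$, and
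$$M_k/M_0=e^{-\lambda\eta}\left(\lambda^{1/\alpha}/L\right)^{s-1}e^{O(1+\|\varepsilon\|^2)}.\tag{15}$$

*Step 4: the two scales.* At $\lambda_0$ we have $\lambda\eta=L^{4\zeta}$, so (15) tends to zero faster than any power of $L$. Hence $u_{\nu_0}-(\bar\varepsilon\mathbf 1_s,0)\to0$ uniformly on $\|\varepsilon\|\le\log L$, where $\bar\varepsilon$ is the average of the entries of $\varepsilon'$. By (9), $\|u_{\nu_0}\|\le2\sqrt sL+\|\varepsilon\|$, so the event $\|\varepsilon\|>\log L$ contributes $o(1)$ to the risk. Thus $R(\nu_0)\to s\,\mathbb E\bar\varepsilon^2=1$.

At $\lambda_1$ we have $\lambda\eta=1$, so (15) tends to infinity for each fixed $\varepsilon$. The posterior law of $(z,r)$ then converges, with its first two moments, to a product law. Its first factor is $\mathcal N(\varepsilon',I_s)$, and its second is the distribution $\pi$ on $U_K$ associated with $\varepsilon''$. Therefore
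$$\mathrm{SURE}(\nu_1)-\|\varepsilon\|^2\to2s-\|\varepsilon'\|^2+\Delta_{U_K}(\varepsilon'').$$
With (13), this proves (12) for a sufficiently large $L$, which we now fix.

Finally, apply the strong law of large numbers and Fubini's theorem. For almost every sequence of draws, the Monte Carlo values of $\tilde y_{\nu_0}$ and $\mathrm{SURE}(\nu_1)$ converge to the exact ones for almost every $y$. By (9) and dominated convergence, $R(\nu_0)$ converges as well. So (12) holds for all large $J$.

**Part 2.** Let $n=qs+1$ and $p=J=|U|+1$, so that $\log J$ is of order $s$. Index both the columns and the draws by $u\in U\cup\{0\}$. Take columns $x_u=(L,u)$ and mean $\theta=x_0$. First consider the matrices $A_u=g_ux_ux_u^T$, where $g_u=1$ for $u\in U$ and $g_0>1$.

Write $\varepsilon=(\varepsilon_1,\xi)$. The rank one inversion formula gives
$$y^T(\nu A_u+I_n)^{-1}y=\operatorname{dist}(y,\mathbb Rx_u)^2+\frac{(x_u^Ty)^2}{\|x_u\|^2(1+\nu g_u\|x_u\|^2)}\ \longrightarrow\ \|\xi-u\|^2+\frac1{\nu g_u}$$
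as $L\to\infty$. The weights thus converge to weights proportional to
$$g_u^{-1/2}\exp\left\{-\frac1{2\nu g_u}-\frac12\|\xi-u\|^2\right\}.$$
Also $S_{u,\nu}y-\theta\to(\varepsilon_1,u)$ and $\operatorname{tr}S_{u,\nu}\to1$. The risks converge too, because $\|S_{u,\nu}y-\theta\|\le\|\varepsilon\|+\|u\|+o(1)$.

At $\nu_1=1$, the limit of $\mathrm{SURE}(\nu_1)-\|\varepsilon\|^2$ tends to $2-\varepsilon_1^2+\Delta_U(\xi)$ as $g_0\to\infty$. Fix $g_0$ so that this limit satisfies the second inequality of (12). As $\nu\to0$, the limiting weights concentrate on $u=0$, and the limiting risk tends to $1$. Fix a small $\nu_0$ and then a large $L$ to obtain (12).

The fit and SURE are continuous in $(A_u)$. By (9), dominated convergence and Fatou's lemma, (12) persists on a neighborhood of these matrices. It therefore holds whenever each $\operatorname{diag}(\mathbf T_u)^{-1}$ is close enough to the diagonal matrix with entry $g_u$ in position $u$ and zeros elsewhere. This describes a nonempty open set of draws. ∎

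### A.6 Proof of Lemma 4

Let $\mu$ have the posterior law, and write $\mathbb E_y$, $\operatorname{Var}_y$ and $\operatorname{Cov}_y$ for its moments. Its density is a log-concave function times $e^{-\|\mu\|^2/2}$. The inequality of Brascamp and Lieb (1976) gives
$$\operatorname{Var}_y\phi(\mu)\le\mathbb E_y\|\nabla\phi(\mu)\|^2.\tag{16}$$
In particular, $0\preceq V\preceq I_n$.

The first derivative of $\tilde y$ in $y$ is $V$. The second is the tensor $K$ of third central posterior moments. For a unit vector $e$ and a symmetric matrix $M$, the Cauchy–Schwarz inequality and (16) give
$$\sum_{i,j,k}K_{ijk}e_iM_{jk}=\operatorname{Cov}_y\left\{e^T\mu,\ (\mu-\tilde y)^TM(\mu-\tilde y)\right\}\le2\sqrt{e^TVe\ \operatorname{tr}(M^2V)}.\tag{17}$$
The right side is at most $2\|M\|_F$, so $y\mapsto\|V\|_F$ is $2$-Lipschitz.

Work in an eigenbasis of $V$, with eigenvalues $v_1\ge\dots\ge v_n$. In (17), take $e$ to be the $i$th basis vector and $M_{jk}=K_{ijk}\mathbf 1\{j,k\ge i\}$. This gives $\sum_{j,k\ge i}K_{ijk}^2\le4v_i^2$. By the symmetry of $K$, we obtain $\|K\|_F^2\le12\|V\|_F^2$.

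Expand $u$ in Hermite polynomials of $\varepsilon$, and let $a_k$ be the squared $L^2$ norm of the part of degree $k$. Then
$$R=\sum_ka_k,\qquad\mathbb E\|V\|_F^2=\sum_kka_k,\qquad\mathbb E\|K\|_F^2=\sum_kk(k-1)a_k .$$
Hence $(\mathbb E\|V\|_F^2)^2\le R\sum_kk^2a_k\le13R\,\mathbb E\|V\|_F^2$, which proves the first assertion.

The rest of the proof uses only the following facts: $V$ is the Jacobian of $u$, $0\preceq V\preceq I_n$, $\|V\|_F$ is $2$-Lipschitz, and $\mathbb E\|V\|_F^2\le13R$. Orthogonal projections also have these properties.

The function $\|u\|$ is $1$-Lipschitz, so $\mathbb E\|u\|\ge\sqrt R-1$. By Gaussian concentration, with probability at least $1-2e^{-x}$,
$$\sqrt R\le\|u\|+1+\sqrt{2x},\qquad\|V\|_F\le\sqrt{13R}+2\sqrt{2x}.$$
On this event, $\|V\|_F^2\le26\|u\|^2+288x$.

For $0<t\le1/2$, the map $\varepsilon\mapsto\varepsilon-tu$ is a diffeomorphism of $\mathbb R^n$. Changing variables in the Gaussian integral, as in Ramer (1974), gives
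$$1=\mathbb E\left[e^{t\varepsilon^Tu-t^2\|u\|^2/2}\det(I_n-tV)\right]\ge\mathbb E\exp\left\{tZ-t^2\|u\|^2/2-t^2\|V\|_F^2\right\}.$$
By Markov's inequality, $Z\le x/t+t(\|u\|^2/2+\|V\|_F^2)$ with probability at least $1-e^{-x}$. Taking $t=\delta/27$ proves (7). ∎

### A.7 Proof of Theorem 3

We verify (3). The component $\theta_\perp$ of $\theta$ orthogonal to the columns of $X$ contributes $-\varepsilon^T\theta_\perp-\delta\|\theta_\perp\|^2$ to $Z_\nu-\delta\|u_\nu\|^2$. The positive part of this term has mean at most $1/(4\delta)$. We may therefore assume that $X$ has rank $n\le p$.

After a rotation, the rows of $X$ are $d_iv_i^T$, with $d_i>0$ and orthonormal $v_i$. The prior of $\mu=X\beta$ has a log-concave density, so (16) and Lemma 4 apply. Put
$$g(\beta)=\sum_i|\beta_i|^\alpha,\qquad\kappa=\lambda^{-1/\alpha},\qquad W=2p+\|y\|^2,\qquad B=(2p+\|\theta\|^2)^2 .$$
Call $\nu$ *active* if $1/B<\kappa d_i<B$ for some $i$.

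*Step 1: inactive values.* The posterior density of $b=\beta/\kappa$ is proportional to $e^{-H}$, where $H=g(b)+\|y-\mu\|^2/2$. Integration by parts gives $\mathbb E_y[b^T\nabla H]=p$, that is,
$$\alpha\,\mathbb E_yg(b)=p+\mathbb E_y\mu^T(y-\mu)\le p+\|y\|^2/4 .$$
For $1\le\alpha\le2$ we have $\|b\|\le p+g(b)$ and $\|\nabla g(b)\|^2\le4\{p+g(b)\}$. Hence $\mathbb E_y\|b\|\le W$ and $\mathbb E_y\|\nabla g(b)\|^2\le4W$.

By definition, $(\tilde y_\nu)_i=\kappa d_iv_i^T\mathbb E_yb$. Integration by parts along $v_i$ also gives
$$y_i-(\tilde y_\nu)_i=\frac{v_i^T\mathbb E_y\nabla g(b)}{\kappa d_i},\qquad1-(V_\nu)_{ii}=\frac{\operatorname{Cov}_y\{\mu_i,v_i^T\nabla g(b)\}}{\kappa d_i}.$$
Let $\nu$ be inactive, and let $P$ project onto the coordinates with $\kappa d_i\ge B$. These three formulas imply
$$\|\tilde y_\nu-Py\|\le3W/B,\qquad\operatorname{tr}V_\nu\ge\operatorname{tr}P-2pW/B .$$
Writing $u_P$ and $Z_P$ for the quantities associated with $Py$, we get
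$$Z_\nu-\delta\|u_\nu\|^2\le Z_P-\frac\delta2\|u_P\|^2+\frac{(3\|\varepsilon\|+2p)W}B+\frac{9W^2}{B^2}.\tag{18}$$
The last two terms have mean at most $C$, because $\mathbb EW^2\le CB$. At most $n+1$ projections $P$ occur.

*Step 2: active values.* Let $t=\log\lambda$. For a function $\phi$ of $\beta$, we have $\partial_t\mathbb E_y\phi=-\operatorname{Cov}_y\{\phi,\lambda g(\beta)\}$.

The negative logarithm of a log-concave density on $\mathbb R^p$ has variance at most $p$ under that density (Fradelizi et al., 2016). By (16), $\|y-\mu\|^2/2$ has posterior variance at most $\|y-\tilde y_\nu\|^2+p$. The posterior standard deviation of $\lambda g(\beta)$ is therefore at most
$$\rho:=\|y-\tilde y_\nu\|+2\sqrt p .$$
Using (16) again, we obtain $\|\partial_t\tilde y_\nu\|\le\rho$ and $|\partial_t\operatorname{tr}V_\nu|\le2\sqrt p\,\rho$. In particular, $|\partial_t\rho|\le\rho$ almost everywhere.

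Let $h=1/(8p)$ and $E=\|\varepsilon\|+2\sqrt p$. Suppose that the values of $t$ for $\nu$ and $\nu'$ differ by at most $h$. Between them, $\rho\le2(\|u_\nu\|+E)$. Hence
$$\|u_{\nu'}-u_\nu\|\le2h(\|u_\nu\|+E),\qquad Z_{\nu'}-Z_\nu\le2hE(\|u_\nu\|+E).$$
The first bound gives $\|u_{\nu'}\|^2\ge\|u_\nu\|^2/4-4h^2E^2$. Since $2hE\|u_\nu\|\le\delta\|u_\nu\|^2/8+8h^2E^2/\delta$, we conclude that
$$Z_{\nu'}-\delta\|u_{\nu'}\|^2\le Z_\nu-\frac\delta8\|u_\nu\|^2+\frac{4hE^2}\delta.\tag{19}$$
The last term has mean at most $C/\delta$.

The active values of $t$ lie in at most $p$ intervals, each of length at most $4\log B$. They therefore have a deterministic $h$-net of size at most $Cp^3\log(e+\|\theta\|)$.

Apply (7), with $\delta/8$ in place of $\delta$, to the points of this net and to the projections of Step 1. A union bound and integration of the tail, combined with (18) and (19), give (3) with $\ell=\log(2p)+\log\log(e+\|\theta\|)$. Lemma 1 completes the proof. ∎
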